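# CHAINED LINK PREDICTORS AND GRAPH MINORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A link predictor outputs a binary relation, so its predictions can be added to the graph and passed to another network of the same architecture. We ask which rules become expressible when this is repeated, and answer the question for the logics of aggregate-combine networks that store representations on node pairs. Each aggregation has a *template*, a small graph with two roots. A minimal conjunctive rule is expressible exactly when its body can be dismantled by repeatedly contracting pieces that are rooted minors of templates. The lower bound holds on finite graphs, at every depth, and with counting up to a constant fraction of the number of nodes. Cai–Fürer–Immerman graphs are known not to respect minors, so we use a different construction, based on Haight's difference covers. It follows that every such logic has a homomorphism preservation theorem, that comparing two of them is NP-complete, and that they contain no infinite antichain. We also determine the rules expressed by chained SEAL.

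## 1 INTRODUCTION

Logic describes what a graph neural network (GNN) can compute in terms of readable rules. Xu (2025) assigns a grammar of formulas to every General Aggregate-Combine Neural Network (GACNN) and uses these grammars to compare link predictors. The main productions for NBFNet and for 2-FGNNs are, respectively,

$$\exists^{\ge N}z\,\big(\varphi'(x,z)\wedge E(z,y)\big)\qquad\text{and}\qquad \exists^{\ge N}z\,\big(\varphi'(x,z)\wedge \varphi''(z,y)\big).$$

The second arises from the first when a learned relation may take the place of the edge relation $E$. This substitution occurs whenever predictions are written back into a knowledge graph: once Grandparent has been derived, the next network can pass messages along it. We call this *chaining*, and ask: **which rules can a given architecture express when it is chained?**

For NBFNet, the two productions suggest the answer. In general it is harder to see what a chain cannot do, because it may nest negation and counting to any depth. The standard lower bounds count variables, and so measure only the treewidth of a rule (Bova & Chen, 2019). Finer bounds come from the graphs of Cai, Fürer and Immerman (CFI), but these do not respect graph minors (Kristjánsson, 2026), and minors turn out to be the answer.

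**Contributions.** For every architecture on node pairs, in the sense of Definition 1, we characterize the rules in its chained logic by a reduction procedure on graphs (Theorem 5). The main work is a construction of finite graphs on which the whole logic sees no more than the type of a pair (Theorem 6). We deduce that negation and counting add no homomorphism-preserved predicate (Corollary 7), and give an exact test for inclusion between chained logics (Theorem 11). With a separate argument for SEAL (Theorem 9), the results cover all eight models in Proposition 7 of Xu (2025).

## 2 BACKGROUND

**Notations and definitions.** A *graph* is a finite nonempty set $\mathcal V$ of nodes with finitely many binary relations. Node labels are encoded as loops. A *simple graph* is undirected and has no loops or labels. Two formulas are *equivalent* if they agree on all graphs. The quantifier $\exists^{\ge N}\mathbf z$ counts tuples, and $N\ge1$ is its *threshold*. The atomic type $\mathbf{atp}(\mathbf u)$ lists the equalities and relations among the entries of $\mathbf u$. We index the Weisfeiler-Lehman tests so that $k$-WL, for $k\ge2$, has the distinguishing power of counting logic with $k$ variables (Cai et al., 1992).

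**Rules.** A *rule* is a formula $\rho(x,y)=\exists\mathbf z\,\alpha$, where the *body* $\alpha$ is a conjunction of atoms $R(u,v)$. We also view the body as a graph on the variables. The *pattern* $F_\rho$ is the simple graph in which two distinct variables are adjacent if they share an atom. Its *roots* are $x$ and $y$. We allow the extra conjunct $x=y$, in which case $x$ and $y$ are a single root. We write $F+xy$ for $F$ with its roots joined, if they are distinct.

An *endomorphism* of $\rho$ is a map on its variables that fixes the roots and sends atoms to atoms. The rule is *minimal* if every endomorphism is bijective, and hence an automorphism. Passing repeatedly to the image of a non-bijective endomorphism turns any rule into an equivalent minimal one.

**Graph neural networks.** A GACNN is built from combination functions COM, which act on finitely many representations, and aggregation functions AGG, which act on multisets. An aggregation is *$c$-bounded* if its value is unchanged when all multiplicities are truncated at $c$. It is *bounded* if this holds for some $c$. For example, max aggregation is 1-bounded.

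## 3 PAIRWISE AGGREGATE-COMBINE NETWORKS

We consider GACNNs whose representations are indexed by node pairs and whose neighborhoods are described by conjunctions of edges.

**Definition 1.** A *scheme* consists of variables $x,y,\mathbf z=(z_1,\dots,z_m)$ with $m\ge1$, a list $e_1,\dots,e_s$ of ordered pairs of variables to be *read*, and a conjunction $\gamma$ of atoms, the *guard*. It specifies the aggregation

$$\mathrm{AGG}\big(\{\!\{(\chi(e_1),\dots,\chi(e_s))\mid \mathbf z\in\mathcal V^m,\ \gamma(x,y,\mathbf z)\}\!\}\big).$$

Its *template* is the simple graph on the variables, rooted at $x,y$, whose edges are $xy$ and all pairs of distinct variables that are read or guarded. We require templates to be connected. A *pairwise architecture* is a finite nonempty set of schemes, and $\mathcal P$ denotes its set of templates.

A network of this architecture starts from $\chi^{(0)}(x,y)=\mathbf{atp}(x,y)$. Each layer combines $\chi^{(l)}(x,y)$ with finitely many aggregations of $\chi^{(l)}$ that follow the schemes. Each guard atom may refer to any relation of the input graph. Outputs are functions of the last representation. A node representation is stored as a pair representation that ignores one argument.

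**Example.** Seven of the eight models considered by Xu (2025) are pairwise.

| Model | Schemes | Templates |
|---|---|---|
| MPNN | read $(z,z)$, guard $E(z,y)$ | path |
| 2-GNN | read $(x,z)$; read $(z,y)$ | paths |
| NBFNet | read $(x,z)$, guard $E(z,y)$ | triangle |
| Local 2-GNN | the NBFNet scheme and its mirror image | triangle |
| Subgraph GNN (weak, strong) | the NBFNet scheme, pooling and node-level schemes | triangle, paths |
| 2-FGNN | read $(x,z)$ and $(z,y)$ together | triangle |

Larger templates occur in walk networks (Geerts, 2020) and in generalized folklore networks (Feng et al., 2023). The eighth model, SEAL, stores triples and is treated in Section 6.1.

## 4 LOGICAL EXPRESSIVITY OF CHAINS

**Definition 2.** A *chain* is a finite sequence of networks of one architecture. Each network outputs finitely many Boolean values on every node pair. These are added to the graph as new relations before the next network runs.

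The *chained logic* $\Phi^*_{\mathcal P}$ is given by the grammar

$$\begin{aligned}\varphi(x,y):={}&R(x,y)\mid x=y\mid\top\mid\varphi'(y,x)\mid\varphi'(x,x)\mid\neg\varphi'\mid\varphi'\wedge\varphi''\\ &\mid\ \exists^{\ge N}\mathbf z\bigwedge_{uv\in E(P)}\varphi_{uv}(u,v)\qquad(P\in\mathcal P),\end{aligned}$$

where $\mathbf z$ lists the non-root vertices of $P$. A formula is *positive* if it has no negation and all its thresholds are 1.

**Proposition 3.** *A link predicate is computed by a chain with $c$-bounded aggregations iff it is defined by a formula of $\Phi^*_{\mathcal P}$ with thresholds at most $c$.*

Thus chaining erases the difference between reading a pair and guarding it, and only the templates matter.

## 5 ON THE RULES EXPRESSED BY CHAINS

### 5.1 REDUCIBLE PATTERNS

For a vertex set $S$ of a simple graph, let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$.

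**Definition 4.** A *piece* of a pattern $F$ is a nonempty connected set $S$ of non-root vertices with $|\partial S|\le2$. It *fits* a template $P$ if there are disjoint nonempty connected sets $B_v\subseteq V(P)$, for $v\in S\cup\partial S$, such that:

- $B_v$ contains a root of $P$ iff $v\in\partial S$;
- for every edge $uv$ of $F$ with an end in $S$, some edge of $P$ joins $B_u$ to $B_v$.

To *remove* $S$ is to delete it and, if $|\partial S|=2$, join the two vertices of $\partial S$. The pattern is *$\mathcal P$-reducible* if successive removals of pieces that fit templates in $\mathcal P$ can leave only the roots.

**Example.** The pieces that fit the triangle are the single non-root vertices of degree at most two, so in this case we obtain series-parallel reduction. The only piece of the bridge rule

$$\exists z\,w\,\big(R_1(x,z)\wedge R_2(x,w)\wedge R_3(z,w)\wedge R_4(z,y)\wedge R_5(w,y)\big)$$

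is $\{z,w\}$. It fits $K_4$ but not the triangle.

### 5.2 THE CHARACTERIZATION

**Theorem 5.** *For every pairwise architecture and every minimal rule $\rho$, the following are equivalent:*

1. *$\rho$ is equivalent to a formula of $\Phi^*_{\mathcal P}$.*
2. *$\rho$ is equivalent to a positive formula of $\Phi^*_{\mathcal P}$.*
3. *$F_\rho$ is $\mathcal P$-reducible.*
4. *Every maximal sequence of removals of fitting pieces from $F_\rho$ leaves only the roots.*

The difficult implication is from 1 to 4. We prove it in a quantitative form.

**Theorem 6.** *Suppose that a minimal rule $\rho$ violates statement 4. For every $c\ge1$ there are graphs $G_1,G_0$ with $O(c)$ nodes, and node pairs $\mathbf u_1,\mathbf u_0$ in them, such that:*

- *$\rho$ holds at $\mathbf u_1$ and fails at $\mathbf u_0$;*
- *every formula of $\Phi^*_{\mathcal P}$ with thresholds at most $c$ has the same value at $\mathbf u_1$ and $\mathbf u_0$;*
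- *each $G_i$ has a homomorphism to the body of $\rho$ that sends $\mathbf u_i$ to $(x,y)$.*

*The implied constant depends only on $\rho$ and $\mathcal P$.*

The same two examples defeat all chains with $c$-bounded aggregations, whatever their weights, widths, depths and lengths.

**Corollary 7.** *A formula of $\Phi^*_{\mathcal P}$ is preserved under homomorphisms of finite graphs iff it is equivalent to a finite disjunction of positive formulas of $\Phi^*_{\mathcal P}$.*

*Remark.* Xu (2025, Section 6.2) extracts patterns from a logic by discarding the formulas that use negation or counting. For chained logics, Corollary 7 shows that this step loses no homomorphism-preserved predicate, up to disjunction.

## 6 IMPLICATIONS

### 6.1 REGARDING EXISTING GNN MODELS

**Corollary 8.** *NBFNet, Local 2-GNNs, both Subgraph GNNs and 2-FGNNs have the same chained logic, which is the logic of unchained 2-FGNNs. It expresses a minimal rule $\rho$ iff $F_\rho+xy$ has treewidth at most two. MPNNs and 2-GNNs also have a common chained logic. It expresses $\rho$ iff $F_\rho+xy$ is a forest.*

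A SEAL network starts from $\chi^{(0)}(x,z,y)=\mathbf{atp}(x,z,y)$. Each layer combines $\chi^{(l)}(x,z,y)$ with aggregations of $\{\!\{\chi^{(l)}(x,w,y)\mid R(w,z)\}\!\}$, for input relations $R$. The output at $(x,y)$ aggregates the last representations over all $z\in\mathcal V$.

**Theorem 9.** *A minimal rule $\rho$ is computed by a chain of SEAL networks iff $F_\rho$ can be reduced to its roots by removing pieces that induce trees. This holds both for bounded and for arbitrary aggregations.*

### 6.2 STRUCTURAL AWARENESS OF CHAINS

**Corollary 10.**

1. *Let $\rho$ be minimal with two roots, and let $F_\rho+xy$ be 3-connected. Then $\Phi^*_{\mathcal P}$ expresses $\rho$ iff the set of all non-root vertices fits a single template.*
2. *For $t\ge3$, the logic $\Phi^*_{\mathcal P}$ expresses that a simple graph contains a $t$-clique iff some template has a $K_t$ minor.*

So a 3-connected rule cannot be assembled from smaller aggregations, and the position of its roots matters. For instance, the wheel with four spokes can be rooted at a spoke or at a rim edge. These two templates have incomparable chained logics, although they are the same graph.

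### 6.3 EXPRESSIVITY COMPARISON

Inclusion between logics is understood up to equivalence of formulas.

**Theorem 11.** *We have $\Phi^*_{\mathcal P}\subseteq\Phi^*_{\mathcal Q}$ iff every template in $\mathcal P$ is $\mathcal Q$-reducible. Deciding this is NP-complete. Moreover, every infinite sequence $\mathcal P_1,\mathcal P_2,\dots$ has indices $i<j$ with $\Phi^*_{\mathcal P_i}\subseteq\Phi^*_{\mathcal P_j}$.*

For the last result we allow arbitrary aggregations. A chain *distinguishes* two graphs if its multisets of outputs on them differ.

**Corollary 12.** *For a pairwise architecture, the following are equivalent:*

1. *Some chain distinguishes two graphs that 3-WL does not.*
2. *Some template has a $K_4$ minor.*
3. *Some chain distinguishes the Shrikhande graph from the $4\times4$ rook's graph.*

*In addition, 3-WL $<$ chained SEAL $<$ 4-WL in distinguishing power.*

This familiar benchmark pair is therefore a complete test for whether a chained pairwise architecture is bounded by 3-WL.

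## 7 LIMITATION AND CONCLUSION

**Limitation.** Theorem 5 concerns the logic, or equivalently bounded aggregations. Unbounded aggregations can compute first-order properties outside the associated logic (Hauke & Wałęga, 2025), and we do not know whether they can compute an irreducible minimal rule. Among architectures that store triples, we treat only SEAL. The constant in Theorem 6 depends on Haight's construction and is not estimated here.

**Conclusion.** Once a pairwise link predictor can reuse its predictions, its logic depends only on the rooted minors of its templates. A greedy reduction decides which minimal rules the logic expresses, and the same reduction compares any two architectures.

## REFERENCES

- Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, H. Wu. Large supports are required for well-supported Nash equilibria. arXiv:1504.03602, 2015.
- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.
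- B. Bogaerts, B. ten Cate, B. McLean, J. Van den Bussche. Preservation theorems for Tarski's relation algebra. *Log. Methods Comput. Sci.*, 2024.
- S. Bova, H. Chen. How many variables are needed to express an existential positive query? *Theory Comput. Syst.*, 2019.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- M. Čertík. Minimum orders of clique oddomorphism counterexamples. arXiv:2610.33283, 2026.
- G. Cherlin, S. Shelah, N. Shi. Universal graphs with forbidden subgraphs and algebraic closure. *Adv. Appl. Math.*, 1999.
- B. Cuenca Grau, E. Feng, P. Wałęga. The correspondence between bounded graph neural networks and fragments of first-order logic. arXiv:2505.08021, 2025.
- A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.
- D. Eppstein. Finding large clique minors is hard. *J. Graph Algorithms Appl.*, 2009.
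- J. Feng et al. Extending the design space of graph neural networks by rethinking folklore Weisfeiler-Lehman. *NeurIPS*, 2023.
- F. Geerts. Walk message passing neural networks and second-order graph neural networks. arXiv:2006.09499, 2020.
- E. Grädel, P. Kolaitis, M. Vardi. On the decision problem for two-variable first-order logic. *Bull. Symb. Log.*, 1997.
- M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 2007.
- J. Haight. Difference covers which have small $k$-sums for any $k$. *Mathematika*, 1973.
- S. Hauke, P. Wałęga. Aggregate-combine-readout GNNs are more expressive than logic C². Preprint, 2025.
- X. Huang, M. Romero, İ. Ceylan, P. Barceló. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. *NeurIPS*, 2023.
- A. Kristjánsson. Two preprints on oddomorphisms and the strong Roberson conjecture, 2026. Cited as reported by Čertík (2026) and Neuen & Seppelt (2026).
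- D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011, 2023.
- D. Neuen, T. Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. arXiv:2601.18602, 2026.
- H. Qiu, Y. Zhang, Y. Li, Q. Yao. Understanding expressivity of GNN in rule learning. *ICLR*, 2024.
- D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
- N. Robertson, P. Seymour. Graph minors XXIII. Nash-Williams' immersion conjecture. *J. Combin. Theory Ser. B*, 2010.
- B. Rossman. Homomorphism preservation theorems. *J. ACM*, 2008.
- T. Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. arXiv:2302.11290, 2023.
- T. Xu. Towards a complete logical framework for GNN expressiveness. *ICLR*, 2025.

## A RELATED WORKS

**Logical expressivity of GNNs.** Barceló et al. (2020) relate MPNNs to graded modal logic, and Cuenca Grau et al. (2025) give exact correspondences for bounded aggregations. Proposition 3 is a routine translation of this kind. Huang et al. (2023), Qiu et al. (2024) and Xu (2025) study the rules expressed by a single run of a link predictor. We use Xu's framework, but our proofs do not depend on that paper's theorems.

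**Preservation theorems.** Bova & Chen (2019) show that homomorphism-preserved first-order formulas can be made positive without extra variables. Bogaerts et al. (2024) deduce the corresponding statement for Tarski's relation algebra. That is the closest earlier result: it is Corollary 7 for the triangle template, without counting. The treewidth conditions in Corollary 8 are likewise familiar from variable counting. Theorem 5 and Corollary 7 hold for every set of templates, and separate logics that use the same number of variables.

**Minors and homomorphism counts.** Seppelt (2023) derives closure under minors from closure properties of logics. Roberson (2022) conjectured that homomorphism counts from a class closed under minors and disjoint unions determine no further homomorphism counts. He analyzed CFI graphs through *oddomorphisms*. Neuen & Seppelt (2026) prove the conjecture for several classes, including $K_5$-minor-free graphs and classes defined by feedback vertex sets, and show that the method extends through 2-sums. Theorem 9 is a rooted relative of these results.

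Kristjánsson (2026) refuted the general conjecture. He also found graphs that have an oddomorphism to a clique without containing it as a minor. Counts from such a graph separate the CFI pair over the clique, which obstructs the usual route to Corollary 10. Theorem 5 shows that the minor characterization does hold when one asks for logical definability of rules.

**Sources of the construction.** Infinite homogeneous graphs that omit a pattern are classically built by amalgamation (Cherlin et al., 1999). Reusing witnesses cyclically to obtain finite models is familiar from two-variable logic (Grädel et al., 1997). We combine these ideas using the digraphs that Anbalagan et al. (2015) obtained from Haight (1973). Lemma 14 adapts the reduction through cores and minors of Grohe (2007). The proof of Theorem 9 uses the standard method of moving a CFI twist (Dawar & Richerby, 2007; Neuen, 2023).

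## B PROOF

### B.1 PROOF OF THEOREMS 5 AND 6

*Proof sketch.* One aggregation evaluates a fitting piece, with equality on contracted edges and $\top$ on deleted edges. For the converse, we build graphs in which every pair extends to every consistent labeling of every template. Aggregation then reveals nothing about a pair. Witnesses are shared among many pairs, but their dependencies form no short cycle. Any small subgraph therefore meets a last block of witnesses, and this block exhibits a fitting piece. $\square$

*Proof.* We state three lemmas, which are proved in B.2–B.4.

**Lemma 13.** *Let $F$ be $\mathcal P$-reducible, with non-root vertices $\mathbf z$. Attach formulas of $\Phi^*_{\mathcal P}$ to its edges and vertices. For every $N$, the formula*

$$\exists^{\ge N}\mathbf z\,\Big(\bigwedge_{uv\in E(F)}\varphi_{uv}(u,v)\wedge\bigwedge_{v\in V(F)}\varphi_v(v,v)\Big)$$

*is equivalent to one in $\Phi^*_{\mathcal P}$. The latter can be chosen positive if $N=1$ and all attached formulas are positive.*

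Let $K$ be a pattern with root set $X$. A *$K$-colored graph* is a simple graph $H$ with a homomorphism $\mathrm{col}:H\to K$. A *section* is a homomorphism $s:K\to H$ with $\mathrm{col}\circ s=\mathrm{id}$. An *anchor* is a map $\iota:X\to V(H)$ with $\mathrm{col}\circ\iota=\mathrm{id}$.

Suppose that $K$ is obtained from $F=F_\rho$ by removing pieces. Each removal either contracts the piece into a vertex of its boundary or deletes a component without roots. Hence there are disjoint connected sets $C_v\subseteq V(F)$, with $v\in C_v$ for $v\in V(K)$, such that $vw\in E(K)$ iff $v\ne w$ and an edge of $F$ joins $C_v$ to $C_w$. The remaining vertices form a union of components of $F$. Define $\pi:V(F)\to V(K)$ to be $v$ on $C_v$ and $x$ on the remaining vertices.

The *lift* $\widehat H$ of a $K$-colored graph has the nodes $(h,u)\in V(H)\times V(F)$ with $\mathrm{col}(h)=\pi(u)$. Its relations are

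$$R\big((h,u),(h',u')\big)\iff R(u,u')\text{ is an atom of }\rho,\text{ and }h,h'\text{ are equal or adjacent}.$$

The projection $(h,u)\mapsto u$ is a homomorphism to the body of $\rho$.

**Lemma 14.** *If $\rho$ is minimal, then it holds at $((\iota(x),x),(\iota(y),y))$ in $\widehat H$ iff the anchor $\iota$ extends to a section of $H$.*

The *type* of a pair $(a,b)$ in a $K$-colored graph records both colors and one of three marks: equal, adjacent, or neither. The *profile* of a map $f:V(P)\to V(H)$, for $P\in\mathcal P$, records $P$ and the types of $(f(u),f(v))$ for all edges $uv$ of $P$. Let $T$ be the finite set of profiles that occur in at least one $K$-colored graph. For $\tau\in T$, write $\tau_{xy}$ for the type on the root edge. An *extension* of $(a,b)$ is a map $f$ with $f(x)=a$ and $f(y)=b$.

**Lemma 15.** *Suppose that $K$ has a non-root vertex and that no piece of $K$ fits a template in $\mathcal P$. For every $c\ge1$ there are $K$-colored graphs $H_1,H_0$ with $O(c)$ vertices, and anchors $\iota_1,\iota_0$, such that:*

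*(a) For every $\tau\in T$ there is $n_\tau\in\{1,c\}$ with the following property. For each pair of type $\tau_{xy}$ in either graph, the number of its extensions with profile $\tau$, truncated at $c$, is $n_\tau$.*

*(b) The two pairs $(\iota_i(x),\iota_i(y))$ have the same type. The anchor $\iota_1$ extends to a section, and $\iota_0$ does not.*

We now prove Theorem 6. Take a maximal removal sequence that ends in a pattern $K$ with a non-root vertex. Apply Lemma 15, and put $G_i=\widehat H_i$ and $\mathbf u_i=((\iota_i(x),x),(\iota_i(y),y))$. The size bound and the homomorphisms are immediate. Lemma 14 gives the truth values of $\rho$.

Define the type of $((h,u),(h',u'))$ to consist of $u$, $u'$ and the type of $(h,h')$. We claim that each formula with thresholds at most $c$ has a constant value on the pairs of any one type, across both graphs. We use induction on the formula. Atoms, changes of arguments and Boolean operations are immediate.

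Consider a quantifier with template $P$. A map $V(P)\to V(G_i)$ consists of maps $p:V(P)\to V(F)$ and $f:V(P)\to V(H_i)$ with $\mathrm{col}\circ f=\pi\circ p$. Group these maps by $p$ and the profile $\tau$ of $f$. The condition on colors depends only on $(p,\tau)$. By induction, so does the truth of the conjunction under the quantifier.

Fix $(p,\tau)$ satisfying the color condition. The type of a given pair determines whether it agrees with $p(x)$, $p(y)$ and $\tau_{xy}$. If it does, the pair has $n_\tau$ extensions in this group, after truncation at $c$. Otherwise it has none. A sum truncated at $c$ is determined by its truncated summands, so the claim follows. Since $\mathbf u_1$ and $\mathbf u_0$ have the same type, Theorem 6 is proved.

For Theorem 5, the implications $4\Rightarrow3$ and $2\Rightarrow1$ are trivial. Lemma 13 gives $3\Rightarrow2$, after conjoining $x=y$ if there is one root. Theorem 6 gives $1\Rightarrow4$, by choosing $c$ at least as large as every threshold of the formula. $\square$

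### B.2 PROOF OF LEMMA 13

*Proof.* A *weight* $w$ assigns a nonnegative integer to each node pair of each graph. Call it *definable* if $w\ge N$ is expressible in $\Phi^*_{\mathcal P}$ for every $N$. Indicators of formulas are definable. Definable weights are closed under products, under swapping or identifying arguments, and under the template sums

$$w(x,y)=\sum_{\mathbf z}\prod_{uv\in E(P)}w_{uv}(u,v).\tag{1}$$

Indeed, $\min(w,N)$ is determined by the numbers of tuples $\mathbf z$ that give each vector $(\min(w_{uv},N))_{uv}$, with these numbers truncated at $N$. Under each operation, the support of the result is obtained from the supports of the inputs by a positive formula.

Place the indicators of the given formulas on the edges and vertices of $F$. We must show that the sum of their product, over all assignments to the non-root vertices, is definable. It suffices to carry out one removal while preserving this sum.

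Let $S$ fit $P$ through sets $B_v$. Add a singleton set for each root of $P$ that lies in no $B_v$. Since $P$ is connected, we can enlarge these sets to a partition of $V(P)$ into connected parts. Assign weights to the edges of $P$ as follows:

- An edge within a part receives the indicator of equality.
- For each edge $uv$ of $F$ meeting $S$, one edge between $B_u$ and $B_v$ receives the weight of $uv$.
- Every other edge receives the weight 1.

Finally, for $v\in S$, multiply the weight of $v$ into an edge with an end in $B_v$, evaluated at that end.

If $\partial S=\{a,b\}$ with $a\neq b$, evaluate (1) at $(a,b)$ or $(b,a)$, according to which root lies in $B_a$. If $\partial S=\{a\}$, evaluate it at $(a,a)$. If $\partial S=\emptyset$, evaluate it at $(x,x)$.

In a nonzero summand, all variables of a part have the same value, and the parts containing roots have fixed values. Thus the result is the sum, over assignments to $S$, of the product of the weights on $S$ and on the edges meeting $S$. Multiply it into the weight of the edge $ab$, the vertex $a$ or the root $x$, respectively, where a new edge starts with weight 1. Deleting $S$ now preserves the total sum. When only roots remain, that sum is a product of definable weights. $\square$

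### B.3 PROOF OF LEMMA 14

*Proof.* A section $s$ extending $\iota$ gives the satisfying assignment $u\mapsto(s(\pi(u)),u)$.

Conversely, compose a satisfying assignment with the projection to the body. The result is an endomorphism of $\rho$, hence an automorphism. After precomposing with its inverse, the assignment has the form $u\mapsto(h_u,u)$.

For each edge $uu'$ of $F$, the vertices $h_u,h_{u'}$ are equal or adjacent. They must be equal if they have the same color, and adjacent otherwise. So $h_u$ is constant on each connected set $C_v$, and $v\mapsto h_v$ is a section extending $\iota$. $\square$

### B.4 PROOF OF LEMMA 15

We use the following result, stated here with all arcs reversed.

**Lemma 16** (Anbalagan et al., 2015, Theorem 4.3). *For every $g$ there is a finite nonempty digraph with no directed cycle of length at most $g$, in which any two vertices, equal or not, have a common out-neighbor.*

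Loops and pairs of opposite arcs count as cycles.

*Proof of Lemma 15.* Let $D$ be such a digraph for $g=|V(K)|\ge2$. We call its vertices *levels*.

**Gadgets.** Fix $\tau\in T$ with template $P$. A *class* is a component of the spanning subgraph of $P$ formed by the edges marked equal. Some map has profile $\tau$, and this map is constant on classes. Therefore each class has one color, every edge inside a class is marked equal, and all edges between two given classes have the same mark.

Let $Q_\tau$ be the graph on the classes whose edges come from the edges marked adjacent. It is $K$-colored. The classes $[x]$ and $[y]$ are its *terminals*, and the other classes are *inner*. The terminals coincide iff $xy$ is marked equal.

**Construction.** Let $M$ be a positive integer. For each level and each $\tau$ with an inner class, create $M$ disjoint copies of $Q_\tau$ with its terminals deleted. Call these copies *blocks*. At one arbitrary level, add a *seed*, which is a copy of $K$ in $H_1$ and a copy of $K[X]$ in $H_0$. The seed is not a block. The anchor $\iota_i$ sends the roots to their copies in the seed.

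Let $W$ be a block for $\tau$ at level $t$. Every vertex $h$ whose level has an arc to $t$ receives a *role* for $W$, chosen independently and uniformly from $\{x,y\}$. If $h$ has the color of the terminal named by its role, join $h$ to the vertices of $W$ that are adjacent to this terminal in $Q_\tau$. There are no other edges. Both graphs are $K$-colored and have $O(M)$ vertices.

**Statement (a).** Let $(a,b)$ have type $\tau_{xy}$. If $\tau$ has no inner class, there is exactly one extension with profile $\tau$, and we put $n_\tau=1$.

Otherwise choose a common out-neighbor $t$ of the levels of $a$ and $b$. Call a block $W$ for $\tau$ at level $t$ *suitable* if $a$ has role $x$ for it and, when $b\ne a$, the vertex $b$ has role $y$. The $M$ blocks are suitable independently, each with probability at least $1/4$.

For a suitable block, send the terminals to $a,b$ and the inner classes to their copies in $W$. Since $D$ has no loops, $a,b\notin W$. Since $D$ has no cycles of length two, the only edges between $\{a,b\}$ and $W$ are those created by the roles of $a,b$ for $W$. So this map has profile $\tau$. Different blocks give different maps.

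By Hoeffding's inequality, fewer than $M/8$ blocks are suitable with probability at most $e^{-M/32}$. There are $O(M^2)$ choices of $(a,b,\tau)$ in the two graphs. Hence there is $M_0$, depending only on $K$ and $\mathcal P$, such that for every $M\ge M_0$ some choice of roles avoids all these events. Fix such a choice for $M=\max(M_0,8c)$. Then (a) holds with $n_\tau=c$.

**Statement (b).** The anchored pairs have the same type, and the seed of $H_1$ gives a section. Suppose that a section $s$ of $H_0$ extends $\iota_0$. The seed of $H_0$ has only root colors, so every non-root vertex is sent into a block.

The blocks met by $s$ occupy at least one and at most $g$ levels. These levels induce an acyclic subdigraph of $D$. Choose a block $W$ met by $s$ whose level is a sink of this subdigraph. Let $P$ be its template, and let $S$ be the vertex set of a component of $K[s^{-1}(W)]$. The set $S$ contains no root.

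Take $v\in\partial S$. Then $s(v)$ lies outside $W$ and has a neighbor in $W$. No edge between $s(v)$ and $W$ comes from the role of a vertex of $W$. Such an edge would require $s(v)$ to lie in a block whose level receives an arc from the level of $W$, contrary to the choice of $W$. All these edges therefore come from the role of $s(v)$ for $W$. Let $B_v$ be the terminal named by that role. By construction, it has color $\mathrm{col}(s(v))=v$.

For $v\in S$, let $B_v$ be the inner class whose copy is $s(v)$. It also has color $v$. The classes $B_v$, for $v\in S\cup\partial S$, have different colors, so they are disjoint. They are connected in $P$, and $B_v$ contains a root iff $v\in\partial S$. There are at most two terminals, so $|\partial S|\le2$.

Every edge $uv$ of $K$ meeting $S$ is sent by $s$ to an edge copied from the gadget. Hence an edge of $P$ joins $B_u$ to $B_v$. Thus $S$ is a piece that fits $P$, a contradiction. $\square$

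### B.5 PROOF OF THEOREM 9

*Proof.* **Sufficiency.** As in B.2, we maintain a condition on each edge and vertex of the current pattern, now stored as a relation. Conjunctions and changes of arguments are functions of $\mathbf{atp}(x,y)$, so SEAL computes them.

Let a piece $S$ induce a tree, and root this tree arbitrarily. Let the outer arguments $a,b$ hold the values of $\partial S$, ignoring any that are not needed. For $v\in S$, define $\psi_v(a,z,b)$ to be the conjunction of the conditions on $v$ and on its edges to $\partial S$, evaluated with $v=z$, and of

$$\exists w\,\big(\psi_u(a,w,b)\wedge R_{uv}(w,z)\big)\qquad\text{for all children }u\text{ of }v.$$

Here $R_{uv}$ is the condition on the edge $uv$. A SEAL network with 1-bounded aggregations computes these formulas from the leaves upward. Its readout quantifies the top vertex of the tree. This gives the condition that replaces $S$.

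**Necessity.** Suppose that a maximal sequence of tree removals ends in a pattern $K$ with a non-root vertex. Then every piece of $K$ contains a cycle.

For $r\in V(K)$, define a $K$-colored graph $H_r$. Its vertices of color $v$ are the pairs $(v,\alpha)$, where $\alpha$ assigns an element of $\mathbb F_2$ to each edge at $v$. If $v$ is a root, $\alpha$ is arbitrary. Otherwise we require $\sum_e\alpha(e)$ to be 1 for $v=r$ and 0 for $v\ne r$. Join $(v,\alpha)$ and $(v',\alpha')$ if $vv'\in E(K)$ and $\alpha(vv')=\alpha'(vv')$. Anchor each root $v$ at $(v,0)$, and let $G_r=\widehat H_r$. A node $(h,u)$ has the color of $h$.

The graph $H_x$ has the section $v\mapsto(v,0)$. For non-root $r$, no section of $H_r$ extends the anchor. Such a section would label the edges of $K$, with zero on the edges at roots, and summing the parity conditions would give $0=1$. By Lemma 14, $\rho$ separates the anchored pairs of $G_x$ and $G_r$.

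The graphs $G_r$ and $G_x$ coincide outside color $r$, and coincide entirely if $r$ is a root. For $rr'\in E(K)$, *flipping* the coordinate $rr'$ at all nodes of colors $r$ and $r'$ is an isomorphism $G_r\to G_{r'}$. It preserves colors and fixes all nodes of other colors. It also preserves every relation computed by a chain.

Call a relation *good* if, for every $r$, it has the same value in $G_r$ and $G_x$ on all pairs that avoid color $r$. The input relations are good. It suffices to show that a SEAL network with good input relations has good outputs.

Fix nodes $a,b$, and let $A$ be their set of colors. Let $S$ be a component of $K-A$. Flips along paths in $S$ fix $a,b$, so the output at $(a,b)$ is the same in all $G_r$ with $r\in S$. We must show that it equals the output in $G_x$. This is clear if $S$ contains a root. Otherwise $S$ is a piece and contains a cycle $C$. We claim that

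$$\chi^{(l)}_{G_r}(a,z,b)=\chi^{(l)}_{G_x}(a,z,b)\qquad\text{for all }r\in C\text{ and all }z\text{ with }\mathrm{col}(z)\ne r.$$

For $l=0$ this follows from goodness. For the induction step, fix a relation $R$. Compare the multisets of values $\big(\chi^{(l)}(a,w,b),R(w,z)\big)$ as $w$ ranges over one color.

If that color is not $r$, the terms in $G_r$ and $G_x$ agree one by one. If it is $r$, choose a neighbor $r'$ of $r$ on $C$ with $r'\ne\mathrm{col}(z)$. Flipping $rr'$ fixes $a,z,b$, so the multiset in $G_r$ equals that in $G_{r'}$. The terms in $G_{r'}$ agree one by one with those in $G_x$. This proves the claim.

The same comparison by colors applies to the readout, so the outputs are good. No assumption on the aggregation functions was used. $\square$

### B.6 PROOF OF THEOREM 11

*Proof.* If all templates in $\mathcal P$ are $\mathcal Q$-reducible, Lemma 13 translates the quantifiers of $\Phi^*_{\mathcal P}$ inductively. Conversely, for $P\in\mathcal P$, take the rule with one atom per edge of $P$, all with different relation symbols. Its only endomorphism is the identity, and it belongs to $\Phi^*_{\mathcal P}$. If $\Phi^*_{\mathcal Q}$ expresses it, Theorem 5 shows that $P$ is $\mathcal Q$-reducible.

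Removal sequences, together with their sets $B_v$, are certificates of polynomial size. For hardness, recall that deciding whether a simple graph $J$ has a $K_h$ minor is NP-complete when $h$ is part of the input (Eppstein, 2009). Let $P=K_{h+2}$, and obtain $Q$ from $J$ by adding two roots adjacent to all other vertices. The only piece of $P$ is its set of non-roots. It fits $Q$ iff $J$ has a $K_h$ minor.

By the labeled graph minor theorem (Robertson & Seymour, 2010), every infinite sequence of templates has an earlier member that is a rooted minor of a later one. Here the branch set of each root must contain the corresponding root. Higman's lemma then gives $i<j$ such that each $P\in\mathcal P_i$ is a rooted minor of some $Q\in\mathcal P_j$. Every component of $P-\{x,y\}$ is a piece that fits $Q$, so $P$ is $\mathcal P_j$-reducible. $\square$

### B.7 PROOF OF PROPOSITION 3

*Proof.* In a chain with $c$-bounded aggregations, each representation takes finitely many values, and each value is defined by a formula with thresholds at most $c$. This is clear for atomic types and is preserved by COM.

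An aggregation is determined by finitely many statements of the form "at least $N$ tuples satisfy the guard and give this vector of values", with $N\le c$. To write one in the grammar, collect its conjuncts by edges of the template. A conjunct in one variable is placed on an edge incident with that variable.

Conversely, compute the subformulas of a formula one at a time and store them as relations. All productions other than the quantifier are functions of the resulting atomic type. In particular, converses and the full relation are available.

For a quantifier, use $\varphi_{uv}$ or its converse as the relation of one guard atom on each guarded edge $uv$. Use the full relation for all other guard atoms. Conditions on read pairs are visible in their atomic types, and COM can test the condition on $xy$. An $N$-bounded aggregation then tests the threshold $N$. $\square$

### B.8 PROOFS OF THE COROLLARIES

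*Proof of Corollary 7.* Disjunctions of positive formulas are preserved under homomorphisms. Conversely, a first-order formula preserved under homomorphisms of finite structures is equivalent on them to an existential positive formula (Rossman, 2008). So a preserved $\varphi\in\Phi^*_{\mathcal P}$ is equivalent to a finite disjunction of minimal rules, none of which implies another.

Suppose that a disjunct $\rho$ is not reducible. Apply Theorem 6 with $c$ at least every threshold of $\varphi$. Any other disjunct that holds at $\mathbf u_0$ also holds at the roots of the body of $\rho$, and is therefore implied by $\rho$. There is no such disjunct, so $\varphi$ fails at $\mathbf u_0$. But it holds at $\mathbf u_1$, a contradiction. Theorem 5 now makes every disjunct positive. $\square$

*Proof of Corollary 8.* The pieces that fit a triangle are the single non-root vertices of degree at most two. For a three-vertex path they are those of degree at most one. Theorem 11 gives the equalities of logics.

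A graph has treewidth at most $k$ iff it has an elimination ordering of width at most $k$, and the ordering can be chosen to end in any prescribed clique. Applying this to $F_\rho+xy$ and its roots gives both criteria.

Finally, the logic of unchained 2-FGNNs contains the triangle quantifier. It is closed under swapping arguments, by induction. It expresses $\varphi(x,x)$ as $\exists z\,((\varphi(x,z)\wedge x=z)\wedge\top)$. Hence it equals its chained logic. $\square$

*Proof of Corollary 10.* In the first case, 3-connectivity forces $S\cup\partial S=V(F_\rho)$ for each piece $S$. So the only piece is the set of all non-roots, and Theorem 5 applies.

For the second case, suppose that a template has a $K_t$ minor. Put equality on the edges inside branch sets, $E$ on one edge between each two branch sets, and $\top$ elsewhere. The resulting formula holds at some pair iff the input has a $t$-clique. Both of its arguments can be quantified by Lemma 13, since a single vertex of degree at most one fits every template.

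Conversely, take the minimal rule with isolated roots and atoms $E(z_i,z_j)$ for all distinct $i,j\le t$. For any piece $S$, the set $S\cup\partial S$ is the whole clique. If $S$ fits a template, the sets $B_v$ give a $K_t$ minor, because the edge $xy$ joins the sets of two boundary vertices. So if no template has this minor, no removal is possible. Lemma 15 then applies with $K=F_\rho$, and the two graphs in Theorem 6 are simple. $\square$

*Proof of Corollary 12.* On two fixed graphs, every aggregation agrees with a bounded one. If no template has a $K_4$ minor, all templates have treewidth at most two and are reducible by the triangle. By Theorem 11 and Proposition 3, chains are then bounded by counting logic with three variables. This proves $1\Rightarrow2$.

The rook's graph has a 4-clique and the Shrikhande graph does not, so Corollary 10 gives $2\Rightarrow3$. These graphs are strongly regular with the same parameters, so 3-WL does not distinguish them. This gives $3\Rightarrow1$.

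The readout of a SEAL network with no layers implements the triangle quantifier. By Theorem 9, chained SEAL also detects 4-cliques. It is therefore strictly stronger than 3-WL. Each SEAL step uses four variables, and substituting binary formulas for relations needs no more, so chained SEAL is bounded by 4-WL.

For strictness, take the rule whose pattern is the cube together with two isolated roots, with a different relation symbol on each edge. It is minimal. The cube has treewidth three, so the rule can be written with four variables. The cube is 3-connected, so every piece omits only $j\le2$ of its vertices. Such a piece has $8-j$ vertices and at least $12-3j$ edges, and hence contains a cycle.

Thus B.5 applies with $K=F_\rho$, and 4-WL distinguishes $G_x$ from $G_r$ for a cube vertex $r$. For any two colors, flips can move $r$ away from both. Goodness then shows that the multisets of outputs on pairs with these colors agree in $G_x$ and $G_r$. So no SEAL chain distinguishes the two graphs. $\square$
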